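# Isolation resources determine the worst-case bilateral quarantine needed to stop the failure of elimination from spreading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infected travellers can exhaust the isolation resources of a region that is pursuing elimination, and the resulting resurgence then drains the resources of other regions. We ask how many travellers must be quarantined to prevent such a cascade, and whether targeting reduces this number. We use a deterministic SIR model on a network with reciprocal travel, with quarantine plans that are constant in time and fixed in advance. Each region has an explicit travel tolerance $\epsilon^*$, given by an equal-area rule. Consider identical regions whose travel intensity $\epsilon$ exceeds $\epsilon^*$ but would not cause epidemic growth if resources were unlimited. Uniformly quarantining any fraction above $\alpha^*=1-\epsilon^*/\epsilon$ of travellers contains failures on every such network. We construct networks on which no bilateral plan (equal quarantine in both directions of a route) succeeds with a fraction $\alpha<\alpha^*$, however it is targeted. If an arbitrarily small share of regions stops isolating cases, then on average nearly a share $1-\alpha/\alpha^*$, or more, of all regions eventually run out of resources. One-directional quarantine lowers the worst-case requirement by at most a factor of two, and this factor is sharp. For small stockpiles, redistributing them in advance gives no worst-case gain to leading order.

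## 1 Introduction

Whether a region can sustain an elimination strategy depends on how many infections it imports. Adu-Boahen et al. (2026) made this precise in a model with limited resources for isolating community members and travellers, building on Hansen and Day (2011). They proved that both controls should be used immediately and at full strength. They also found numerically that travel measures matter mainly because they preserve community isolation resources.

In their model the prevalence among travellers is a constant. Travellers, however, come from other regions, whose prevalence is low only while their own resources last. If one region abandons isolation, its neighbours spend resources on the cases it exports. Some may run out and become exporters in turn. We ask how much quarantine prevents the failure of a few regions from becoming the failure of many.

Reproduction numbers do not answer this question, because they do not involve the size of the stockpile. Nor is it enough to study uniform quarantine. A planner who knows the network can close selected routes or concentrate resources in a barrier of regions. On a long ring of regions, a few cordons confine every failure at almost no cost.

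We determine the exact worst-case requirement for reciprocal travel and fixed bilateral plans. Theorem 1 gives a sufficient condition that each region can check from its own characteristics. Theorem 2, the main result, shows that for identical regions there are networks on which no targeting of bilateral quarantine improves on that condition. Theorems 3 and 4 treat one-directional quarantine and the redistribution of stockpiles.

The closest mathematical results concern contagion in coordination games (Morris 2000; Pęski 2021) and spatially coupled codes (Kudekar et al. 2011; Yedla et al. 2012, 2014). Equal-area thresholds are known there for homogeneous or randomly disordered networks, and we adapt their potential and front arguments. Here the obstacles are placed deliberately and may cover a positive fraction of the network. Proposition 2 is the new step that handles them.

## 2 Model

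### 2.1 Epidemiological and resource dynamics

Let $V$ be a finite set of regions with populations $N_i$. Travellers go from $j$ to $i$ at rate $\theta_{ij}\ge0$, with $\theta_{ii}=0$. We assume that travel is *reciprocal*, so $\theta_{ij}=\theta_{ji}$. The dynamics are

$$
\begin{aligned}
\dot S_i&=-\beta_iS_i(I_{1i}+I_{2i}),\\
\dot I_{1i}&=\beta_iS_i(I_{1i}+I_{2i})-(\mu+u_{1i})I_{1i},\\
\dot I_{2i}&=\sum_j(1-u_{2ij})\,\theta_{ij}\frac{I_{1j}}{N_j}+\iota_i(t)-\gamma I_{2i},\\
\dot U_i&=u_{1i}I_{1i}.
\end{aligned}\tag{1}
$$

Here $S_i$ and $I_{1i}$ count susceptible and infectious residents, $I_{2i}$ counts infectious visitors who are not in quarantine, and $U_i$ counts isolations performed. The rates $\beta_i,\mu,\gamma$ are positive. Importation from outside the network, $\iota_i\ge0$, is piecewise continuous and integrable. Initially $S_i>0$, $I_{1i}=N_i-S_i\ge0$ and $I_{2i}=U_i=0$.

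This is the model of Adu-Boahen et al., with the prevalence among travellers set equal to the prevalence at their origin. Travel does not change the resident compartments.

### 2.2 Control resource constraints

Community controls are piecewise continuous, with $0\le u_{1i}(t)\le u_{i\max}$ and $U_i(t)\le U_{i\max}$. *Immediate implementation* uses $u_{1i}=u_{i\max}$ until the stockpile $U_{i\max}$ is exhausted.

A *plan* is a family of constants $u_{2ij}\in[0,1]$, giving the fraction of travellers quarantined on each route. It is *bilateral* if $u_{2ij}=u_{2ji}$, and *uniform* if all its entries are equal. Quarantine uses resources whether or not a traveller is infected, so we measure a plan by its *coverage*

$$\alpha=\sum_{i,j}\theta_{ij}u_{2ij}\Big/\sum_{i,j}\theta_{ij}.$$

A region *opts out* if its stockpile is replaced by zero and it has some initial infection, $I_{1i}(0)>0$, however small. The plan is chosen before the set $D$ of such regions is known.

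### 2.3 Cost function

The cost is the number of people infected by time $T\le\infty$,

$$J(T)=\sum_i\bigl(N_i-S_i(T)\bigr).$$

### 2.4 Representation of regional characteristics

Put

$$R_i=\frac{\beta_iN_i}{\mu},\qquad a_i=\frac{u_{i\max}}{\mu},\qquad k_i=\frac{U_{i\max}}{N_i},\qquad \lambda_i=\frac{1+a_i}{R_i}-1 .$$

We assume $1<R_i<1+a_i$. Each region on its own can then suppress transmission while its stockpile lasts, and $\lambda_i>0$. Define also

$$\epsilon_i=\sum_j\frac{\theta_{ij}}{\gamma N_i},\qquad A_{ij}=\frac{(1-u_{2ij})\theta_{ij}}{\gamma N_i},\qquad \epsilon_i'=\sum_jA_{ij}.$$

We call $\epsilon_i$ the *travel intensity* and $\epsilon_i'$ the *residual intensity*. Initial and external infections enter through

$$e_i(t)=\frac1{R_i}\log\frac{N_i}{S_i(0)}+\frac{\mu}{\gamma N_i}\int_0^t\iota_i,\qquad e_i=e_i(\infty).$$

If at most half of the residents are initially infected, then $N_ie_i\le 2I_{1i}(0)+(\mu/\gamma)\int_0^\infty\iota_i$.

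A *peer network of intensity $\epsilon$* is one in which all regions have the same $N,R,a$ and $k>0$, and $\epsilon_i\le\epsilon$ for all $i$.

### 2.5 Definition of the travel tolerance

For a single region, omitting its index, let

$$
\begin{aligned}
c(x)&=x+\min(ax,k), & h(x)&=-\tfrac1R\log\bigl(1-c(x)\bigr)-x,\\
H(x)&=\max_{0\le\xi\le x}h(\xi), & G(x)&=\int_0^xH(\xi)\,d\xi .
\end{aligned}
$$

These functions are defined on $[0,\bar x)$, where $c(\bar x)=1$. We set $h=H=\infty$ for $x\ge\bar x$. Lemma 2 shows that $h(x)$ is the outside exposure that is consistent with a final infected fraction $c(x)$. The *travel tolerance* is

$$\epsilon^*=\inf_{0<x<\bar x}\frac{2G(x)}{x^2}.\tag{2}$$

Thus $\epsilon^*x$ is the steepest line through the origin whose area never exceeds the area under $H$.

Since $-\log(1-c)\ge c$, we have

$$H(x)\ge\lambda\min(x,k/a).\tag{3}$$

For $k>0$ we also have $H(x)\sim\lambda x$ as $x\to0$, so $0<\epsilon^*\le\lambda$. The ratio in (2) is at least $\lambda$ for $x\le k/a$, and it increases near $\bar x$. Hence if $\epsilon^*<\lambda$, the infimum is attained at some $X\in(k/a,\bar x)$.

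We write $h^{(k)}$ when the stockpile needs to be displayed. The function $h^{(0)}$ is convex and satisfies $h^{(0)}\le h^{(k)}$. It vanishes at $0$ and at the classical final size $z\in(0,1)$, which solves $z=1-e^{-Rz}$.

## 3 Results

### 3.1 A regional condition that contains failures

**Theorem 1.** *Let every $k_i$ be positive, and let a bilateral plan satisfy $\epsilon_i'\le\rho\epsilon_i^*$ for all $i$, where $\rho<1$. Suppose the regions in a set $D$ opt out and the others use immediate implementation. Then for every $T$,*

$$\sum_{i\notin D}\bigl(N_i-S_i(T)\bigr)\le C\Lambda,\qquad \Lambda=\sum_{i\notin D}N_ie_i+\sum_{j\in D}N_j\epsilon_j',$$

*where*

$$C=\Bigl(1+\frac{2}{(1-\rho)\kappa}\Bigr)\max_i\frac{1+a_i}{\lambda_i-\rho\epsilon_i^*},\qquad \kappa=\min_i\frac{k_i}{a_i}.$$

The constant does not depend on the size or shape of the network. The proof needs two lemmas, both stated in the cumulative variables

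$$x_i(t)=\frac{\mu}{N_i}\int_0^tI_{1i},\qquad w_i(t)=e_i(0)+\frac{\mu}{N_i}\int_0^tI_{2i}.$$

Such variables are standard in spatial epidemic theory (Diekmann 1978). Note that $0\le x_i\le1$ and $S_i=N_ie^{-R_i(x_i+w_i)}$.

**Lemma 1.** *For any plan, immediate implementation in all regions minimizes $N_i-S_i(t)$ for every $i$ and $t$ simultaneously.*

*Proof.* Integrating (1) gives

$$
\begin{aligned}
\dot x_i&=\mu\bigl(1-e^{-R_i(x_i+w_i)}-x_i-U_i/N_i\bigr),\\
\dot w_i&=\gamma\bigl(e_i(t)+(Ax)_i-w_i\bigr).
\end{aligned}\tag{4}
$$

Every admissible control has $U_i/N_i\le\min(a_ix_i,k_i)$, with equality under immediate implementation. With equality, the right side of (4) is locally Lipschitz, and each component is nondecreasing in the other variables. By the Kamke comparison theorem (Smith 1995), a supersolution of such a system stays above the solution with the same initial value. Every admissible control gives a supersolution. ∎

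From now on all regions use immediate implementation, with zero stockpile if they opt out. A region that does not opt out *fails* if $x_i(\infty)>k_i/a_i$. Its stockpile is then exhausted in finite time.

**Lemma 2.** *For all $i$ and $t$, $H_i(x_i(t))\le e_i+(Ax(t))_i$. At $t=\infty$ we have $h_i(x_i)=e_i+(Ax)_i$, and the fraction infected in region $i$ is $c_i(x_i)$.*

*Proof.* Since $\dot x_i,\dot w_i\ge0$, equations (4) give $h_i(x_i(t))\le w_i(t)\le e_i+(Ax(t))_i$. By time $t$ the variable $x_i$ has passed through all of $[0,x_i(t)]$, and $w_i$ is nondecreasing. We may therefore replace $h_i$ by $H_i$.

Both variables are monotone and bounded. The right sides of (4) therefore converge, and their limits must be zero. This gives the claims at $t=\infty$. ∎

#### 3.1.1 Proof of Theorem 1

Sums run over $V\setminus D$ unless stated otherwise. Put $e_i'=e_i+\sum_{j\in D}A_{ij}$. The matrix $N_iA_{ij}$ is symmetric, so $\sum N_ie_i'\le\Lambda$. Lemma 2 gives

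$$H_i(x_i)\le e_i'+\sum_jA_{ij}x_j.\tag{5}$$

Multiply (5) by $N_i\dot x_i\ge0$, sum over $i$, and integrate over all time. With $x=x(\infty)$, symmetry and (2) give

$$\sum_iN_iG_i(x_i)\le\Lambda+\tfrac12\sum_{i,j}N_iA_{ij}x_ix_j\le\Lambda+\tfrac12\sum_iN_i\epsilon_i'x_i^2\le\Lambda+\rho\sum_iN_iG_i(x_i).$$

Hence $\sum N_iG_i(x_i)\le\Lambda/(1-\rho)$.

If region $i$ fails, integrating (3) gives $\lambda_ix_i\le2G_i(x_i)/\kappa$. Otherwise (3) shows that $\lambda_ix_i$ is at most the right side of (5). Summing over both kinds of region,

$$\sum_iN_i\lambda_ix_i\le\frac{2\Lambda}{(1-\rho)\kappa}+\Lambda+\sum_jN_j\epsilon_j'x_j .$$

Move the last sum to the left, and use $\epsilon_i'\le\rho\epsilon_i^*$ and $c_i(x_i)\le(1+a_i)x_i$. ∎

### 3.2 The worst-case quarantine requirement

We now consider peer networks with $\epsilon^*<\epsilon\le\lambda$. The second inequality says that $R(1+\epsilon)/(1+a)\le1$, so infection would not grow if stockpiles were unlimited.

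**Theorem 2.** *Let $\epsilon^*<\epsilon\le\lambda$, and put $\alpha^*=1-\epsilon^*/\epsilon$.*

*(a) On every peer network of intensity $\epsilon$, the uniform plan with coverage $\alpha>\alpha^*$ satisfies the bound of Theorem 1 with $\rho=(1-\alpha)/(1-\alpha^*)$.*

*(b) For every $\delta>0$ there are a peer network of intensity $\epsilon$ and sets $D_1,\dots,D_d$, each containing at most a fraction $\delta$ of the regions, with the following property. Take any bilateral plan, with coverage $\alpha$, and let one of these sets, chosen uniformly at random, opt out. Then*

$$
\begin{aligned}
\mathbb E[\text{fraction of regions that fail}]&\ge1-\frac{\alpha}{\alpha^*}-\delta,\\
\mathbb E\,\frac{J(\infty)}{N|V|}&\ge(X+k)\Bigl(1-\frac{\alpha}{\alpha^*}\Bigr)-\delta .
\end{aligned}
$$

*(c) For plans that need not be bilateral, (b) holds with $2\alpha$ in place of $\alpha$.*

By Lemma 1, the bound on $J$ holds for all community controls, including those chosen with knowledge of the set that opts out.

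#### 3.2.1 Construction of the network

The construction works for any $\epsilon>0$. Fix an integer $M\ge2$. Then choose positive integers $r$, $L$ and $d$, in that order, such that

$$(1-z)^r\le\frac1M,\qquad n:=2M+2L+1\ge M\bigl(2(r+1)M+1\bigr),\qquad \sqrt d\ge nM(2M)^{Q},$$

where $Q=LM$. Let $V=\mathbb Z_n^d$, and write $|s|$ for the distance of $s$ from $0$ in $\mathbb Z_n$ or $\mathbb Z$. Define

$$p(s)=\frac{(M-|s|)_+}{M^2},\qquad P_{ij}=\prod_{l=1}^dp(j_l-i_l),\qquad \theta_{ij}=\gamma N\epsilon P_{ij}\quad(i\ne j).$$

The distribution $p$ is that of the difference of two independent uniform variables on $\{1,\dots,M\}$, and $p\le1/M$. Thus $P$ is symmetric, stochastic and positive semidefinite, with $P_{ii}=M^{-d}$. Each of the sets

$$D_l=\{i\in V:|i_l|\le(r+1)M\},\qquad l=1,\dots,d,$$

contains at most a fraction $1/M$ of the regions.

A plan can obstruct the spread of failure along some coordinates. We show that along most coordinates, failure spreads as if the obstacles did not vary in that direction.

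#### 3.2.2 Proof of Theorem 2

Part (a) is a special case of Theorem 1. Parts (b) and (c) rest on Propositions 1–3. For later use, these propositions allow arbitrary stockpiles $k_i\ge0$, with $N,R,a$ common to all regions.

Fix a plan and put $B_{ij}=\min(A_{ij},A_{ji})$. Then $B$ is symmetric and $0\le B\le\epsilon P$ entrywise. Write $\langle y\rangle=|V|^{-1}\sum_iy_i$ and $\langle y,y'\rangle=|V|^{-1}\sum_iy_iy_i'$. Call a vector $y$ *allowed* if $0\le y_i<\bar x_i$ for all $i$, and define its potential by

$$\mathcal E(y)=\langle G_i(y_i)\rangle-\tfrac12\langle y,By\rangle .$$

Let $g_i(w)=\min\{x\ge0:H_i(x)\ge w\}$. This function is nondecreasing, and $x\ge g_i(w)$ if and only if $H_i(x)\ge w$.

Given an allowed vector $b$, we define an auxiliary front on $V\times\mathbb Z$. Start from $f^0(i,s)=b_i\mathbf 1_{\{s\le0\}}$, and set

$$W^q(i,s)=\sum_jB_{ij}\sum_{\zeta\in\mathbb Z}p(\zeta)f^q(j,s+\zeta),$$

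$$
f^{q+1}(i,s)=\begin{cases}b_i,&s\le0,\\ \min\bigl\{b_i,\ g_i\bigl(W^q(i,\min(s,L))-\epsilon/M\bigr)\bigr\},&s\ge1.\end{cases}
$$

By induction, $f^q(i,s)$ lies in $[0,b_i]$, is nondecreasing in $q$, is nonincreasing in $s$, and is constant for $s\ge L$. Also $0\le W^q\le\epsilon$.

**Proposition 1 (The auxiliary front).** *For some $q<Q$, the vector $y=f^q(\cdot,L)$ satisfies $\mathcal E(y)\le\mathcal E(b)+3\epsilon/M$.*

*Proof.* The quantity $\sum_{s=1}^L\langle f^q(\cdot,s)\rangle$ is nondecreasing in $q$ and lies in $[0,L]$. So for some $q<Q$, the increments $\sigma_s=f^{q+1}(\cdot,s)-f^q(\cdot,s)$ satisfy $\sum_{s=1}^L\langle\sigma_s\rangle\le1/M$. Fix this $q$ and write

$$f_s=f^q(\cdot,s),\qquad W_s=W^q(\cdot,s),\qquad \Delta_s=f_{s-1}-f_s\ge0 .$$

Then $\sum_{s=1}^L\Delta_s=b-y$.

Let $1\le s\le L$. If $f^{q+1}(i,s)<\xi<f_{s-1}(i)$, then $f^{q+1}(i,s)<b_i$, and therefore $H_i(\xi)\ge W_s(i)-\epsilon/M$. Since $H_i\ge0$ everywhere,

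$$G_i(f_{s-1}(i))-G_i(f_s(i))\ge\bigl(W_s(i)-\epsilon/M\bigr)\Delta_s(i)-\epsilon\sigma_s(i).$$

Summing over $s$ and averaging over $i$ gives

$$\langle G_i(b_i)\rangle-\langle G_i(y_i)\rangle\ge\sum_{s=1}^L\langle\Delta_s,W_s\rangle-\frac{2\epsilon}M.\tag{6}$$

Let $Z$ have distribution $p$. Since $f_s=y+\sum_{s'>s}\Delta_{s'}$ for every integer $s$,

$$W_s=By+\sum_{s'=1}^L\Pr(Z<s'-s)\,B\Delta_{s'} .$$

The numbers $\langle\Delta_s,B\Delta_{s'}\rangle$ are nonnegative and symmetric in $s,s'$. Moreover, $\Pr(Z<m)+\Pr(Z<-m)=1-p(m)\ge1-1/M$. Hence

$$
\begin{aligned}
\sum_{s=1}^L\langle\Delta_s,W_s\rangle&\ge\langle b-y,By\rangle+\tfrac12\bigl(1-\tfrac1M\bigr)\langle b-y,B(b-y)\rangle\\
&\ge\tfrac12\langle b,Bb\rangle-\tfrac12\langle y,By\rangle-\frac{\epsilon}{2M}.
\end{aligned}
$$

Substituting this into (6) proves the claim. ∎

The coordinate $s$ of the auxiliary front is artificial, and neither the plan nor the stockpiles depend on it. The next result shows that most real coordinates can take its place.

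**Proposition 2 (Transfer to the network).** *Let $x^1,\dots,x^d$ be nonnegative vectors. Suppose that $H_i(x_i^l)\ge(Bx^l)_i$ for all $i,l$, and that $x_i^l\ge b_i$ whenever $|i_l|\le M$. Then for each $q\le Q$,*

$$x_i^l\ge f^q(i,|i_l|-M)\tag{7}$$

*for all but a fraction $1/M$ of the pairs $(i,l)$.*

*Proof.* Let $\pi_q$ be the fraction of pairs that violate (7). By hypothesis $\pi_0=0$, and pairs with $|i_l|\le M$ never violate it. Fix $q$, let $\chi_j^l$ indicate that $(j,l)$ violates (7), and put $F(j,s)=f^q(j,|s|-M)$ for $s\in\mathbb Z_n$.

Fix $i$, and let $Y$ be a random region with distribution $P_{i\cdot}$. Its coordinates are independent. For $s\in\mathbb Z_n$ put

$$\varphi_s=\frac{B_{iY}}{P_{iY}}F(Y,s)\in[0,\epsilon].$$

These $n$ random variables do not depend on $l$. For each $l$,

$$\sum_jB_{ij}F(j,j_l)=\sum_s\Pr(Y_l=s)\,\mathbb E\varphi_s+E_{il},\qquad E_{il}=\sum_s\operatorname{Cov}\bigl(\varphi_s,\mathbf 1_{\{Y_l=s\}}\bigr).\tag{8}$$

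For fixed $s$, the $d$ centred indicators $\mathbf 1_{\{Y_l=s\}}-\Pr(Y_l=s)$ are orthogonal and have $L^2$ norm at most $1$. Bessel's inequality gives $\sum_l\operatorname{Cov}(\varphi_s,\mathbf 1_{\{Y_l=s\}})^2\le\epsilon^2$. By the Cauchy–Schwarz inequality,

$$\frac1d\sum_l|E_{il}|\le\frac{n\epsilon}{\sqrt d}.\tag{9}$$

Suppose $|i_l|>M$. As $p$ and $F(j,\cdot)$ are even, we may take $i_l\in\{M+1,\dots,M+L\}$. For $|\zeta|<M$, the distance of $i_l+\zeta$ from $0$ in $\mathbb Z_n$ is at most $i_l+\zeta$. Therefore $F(j,i_l+\zeta)\ge f^q(j,i_l-M+\zeta)$, and the first term on the right of (8) is at least $W^q(i,|i_l|-M)$. Since $x_j^l\ge F(j,j_l)-\chi_j^l$, we obtain

$$(Bx^l)_i\ge W^q(i,|i_l|-M)-|E_{il}|-\epsilon(P\chi^l)_i .$$

Now $x_i^l\ge g_i((Bx^l)_i)$. So the pair $(i,l)$ can violate (7) at step $q+1$ only if $|E_{il}|+\epsilon(P\chi^l)_i>\epsilon/M$. The matrix $P$ preserves averages, so Markov's inequality and (9) give

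$$\pi_{q+1}\le M\bigl(\pi_q+n/\sqrt d\bigr).$$

Hence $\pi_q\le(2M)^qn/\sqrt d\le1/M$ for $q\le Q$. ∎

**Proposition 3 (The final state).** *Let $x^l$ be the vector $x(\infty)$ when $D_l$ opts out. For every allowed $v$ there is a vector $y$ with $0\le y\le v$ and*

$$\mathcal E(y)\le\mathcal E(v)+4\epsilon/M,$$

*such that $i\notin D_l$ and $x_i^l\ge y_i$ for all but a fraction $2/M$ of the pairs $(i,l)$.*

*Proof.* Here $H_i$ and $G_i$ always refer to the stockpiles before any region opts out. By Lemma 2 and $A\ge B$, we have $H_i(x_i^l)\ge(Bx^l)_i$ outside $D_l$. Inside $D_l$ we have $e_i>0$, so

$$h^{(0)}(x_i^l)>(Bx^l)_i\qquad(i\in D_l).\tag{10}$$

Since $H_i\ge h^{(0)}$, the first hypothesis of Proposition 2 holds for every $i$.

Let $v^*$ minimize $\mathcal E$ on the box $[0,v]$. Then $h^{(0)}(v_i^*)\le H_i(v_i^*)\le(Bv^*)_i$ for all $i$. This is trivial if $v_i^*=0$, and otherwise follows because decreasing $v_i^*$ cannot lower $\mathcal E$.

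Put $t_m=1-(1-z)^m$. We claim that for $0\le m\le r$,

$$x_i^l\ge t_mv_i^*\quad\text{whenever }|i_l|\le(r+1-m)M .$$

The case $m=0$ is trivial. Assume the claim for some $m<r$, and let $|i_l|\le(r-m)M$. Then $i\in D_l$, and the claim applies to every $j$ with $B_{ij}>0$. Put $\xi=t_mv_i^*+(1-t_m)z$. Convexity and (10) give

$$h^{(0)}(\xi)\le t_mh^{(0)}(v_i^*)\le t_m(Bv^*)_i\le(Bx^l)_i<h^{(0)}(x_i^l).$$

Also $h^{(0)}(0)=0<h^{(0)}(x_i^l)$, so by convexity $x_i^l\notin[0,\xi]$. As $v_i^*\le1$, we conclude that $x_i^l>\xi\ge t_{m+1}v_i^*$, which proves the claim.

Thus $b=t_rv^*$ satisfies the second hypothesis of Proposition 2. Each $G_i$ is nondecreasing, so

$$\mathcal E(b)\le\mathcal E(v^*)+\tfrac12(1-t_r^2)\epsilon\le\mathcal E(v)+\epsilon/M .$$

Take $q$ and $y$ from Proposition 1. Since $f^q(i,s)\ge y_i$ for every $s$, Proposition 2 gives $x_i^l\ge y_i$ outside a fraction $1/M$ of pairs. At most a further fraction $1/M$ have $i\in D_l$. ∎

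We can now finish the proof of Theorem 2. For a bilateral plan,

$$\langle\mathbf 1,B\mathbf 1\rangle=\epsilon(1-\alpha)(1-M^{-d})\ge\epsilon(1-\alpha)-\epsilon/M.\tag{11}$$

Apply Proposition 3 with $v=X\mathbf 1$. Since $G(X)=\epsilon^*X^2/2$, it gives a vector $y\le X\mathbf 1$ with

$$\mathcal E(y)\le-\tfrac12\epsilon X^2(\alpha^*-\alpha)+5\epsilon/M .$$

In the other direction, $\mathcal E(y)\ge\langle G(y_i)-\epsilon y_i^2/2\rangle$. Terms with $y_i\le k/a$ are nonnegative, by (3) and $\epsilon\le\lambda$. Every other term is at least $-\frac12\epsilon\alpha^*Xy_i$, by (2). Therefore

$$\Bigl\langle\frac{y_i}X\,\mathbf 1_{\{y_i>k/a\}}\Bigr\rangle\ge1-\frac\alpha{\alpha^*}-\frac{10}{M\alpha^*X^2}.$$

Consider a pair with $i\notin D_l$ and $x_i^l\ge y_i>k/a$. Region $i$ fails, and by concavity of $c$ its infected fraction is at least $(X+k)y_i/X$. As $y_i/X\le1$, the exceptional pairs of Proposition 3 reduce each average by at most $2/M$. Taking $M$ large proves (b).

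For a general plan, $1-\max(u_{2ij},u_{2ji})\ge1-u_{2ij}-u_{2ji}$. The lower bound in (11) then holds with $2\alpha$ in place of $\alpha$, which proves (c). ∎

### 3.3 One-directional quarantine

The factor of two in Theorem 2(c) reflects a real saving on networks whose individual routes are all small. The networks of Section 3.2.1 are of this kind when $M$ is large.

**Theorem 3.** *Fix $R,a,k,\epsilon$, an integer $m>\epsilon/\epsilon^*$, and $\delta>0$. There are constants $\eta,C'>0$ such that every peer network of intensity $\epsilon$ with all $\theta_{ij}\le\eta\gamma N$ has a plan of coverage at most $\frac12(1-1/m)+\delta$ under which, for every set $D$ that opts out,*

$$J(\infty)\le C'N\Bigl(|D|+\sum_{i\notin D}e_i\Bigr).$$

*Proof.* Fix $\rho<1$ with $\rho\epsilon^*>\epsilon/m$. Assign the regions independently and uniformly to tiers $1,\dots,m$. Call a region *crowded* if its intensity of arrivals from its own tier exceeds $\rho\epsilon^*$. This intensity has mean at most $\epsilon/m$ and variance at most $\epsilon\eta$. For small $\eta$, Chebyshev's inequality bounds the probability of being crowded by $\delta/2$.

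Quarantine every trip to a lower-numbered tier, and every trip to or from a crowded region. The expected coverage is at most $\frac12(1-1/m)+\delta$, so some assignment meets this bound.

Each tier is now a system of the form (1), with a bilateral plan and residual intensities at most $\rho\epsilon^*$. Arrivals from lower tiers count as external importation. They add to $\sum Ne_i$ at most $\epsilon$ times the number infected in those tiers. Applying Theorem 1 to tiers $1,\dots,m$ in turn gives the bound. ∎

When $\epsilon/\epsilon^*$ is just below $m$, this coverage is arbitrarily close to the lower bound $\alpha^*/2$.

### 3.4 Redistribution of isolation resources

A planner might instead move resources into a barrier of well-supplied regions. Put $\omega(k)=h^{(k)}(k/a)$, the exposure that just exhausts a stockpile $k$. Let $z_k$ be the largest positive root of $x+k=1-e^{-Rx}$, which exists for small $k$.

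**Theorem 4.** *Fix $R,a$ and $k>0$ such that $z_{2k}$ exists, and put $\hat\epsilon=\omega(2k)/z_{2k}$. Let $\epsilon>\hat\epsilon$ and $\delta>0$, and take the network of Section 3.2.1 with $M$ large and no quarantine. For every allocation $k_i\ge0$ with mean at most $k$, if a uniformly chosen $D_l$ opts out, then*

$$\mathbb E\,\frac{J(\infty)}{N|V|}\ge\frac{z_{2k}}4\Bigl(1-\frac{\hat\epsilon}{\epsilon}\Bigr)-\delta .$$

*Moreover, if $\epsilon^*$ is the tolerance for the equal allocation $k_i=k$, then*

$$\hat\epsilon\sim\epsilon^*\sim\frac{2\lambda k}{az}\qquad(k\to0).$$

*Proof.* Write $\hat z=z_{2k}$. If $k_i\le2k$, then $h_i(\hat z)\le0$. As $h_i$ is positive on $(0,k_i/a]$, it follows that $\hat z>k_i/a$. The function $h_i$ increases up to $k_i/a$ and is convex afterwards, so $H_i\le\omega(k_i)$ on $[0,\hat z]$. Since $\omega$ is convex and $\omega(0)=0$,

$$G_i(\hat z)\le\hat z\,\omega(k_i)\le\hat z^2\hat\epsilon\,\frac{k_i}{2k}.\tag{12}$$

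Let $\phi$ be the fraction of regions with $k_i\le2k$. Then $\phi\ge\frac12$, and

$$\langle k_i\mathbf 1_{\{k_i\le2k\}}\rangle\le k-2k(1-\phi)\le k\phi^2 .$$

Take $v_i=\hat z\,\mathbf 1_{\{k_i\le2k\}}$. Here $B=\epsilon(P-M^{-d}I)$, and $\langle v,Pv\rangle\ge\langle v\rangle^2$ because $P$ is stochastic and positive semidefinite. Therefore

$$\mathcal E(v)\le-\tfrac12\hat z^2\phi^2(\epsilon-\hat\epsilon)+\epsilon/M\le-\tfrac18\hat z^2(\epsilon-\hat\epsilon)+\epsilon/M .$$

The vector $y$ from Proposition 3 satisfies $\mathcal E(y)\ge-\frac12\epsilon\hat z\langle y\rangle$. Hence $\langle y\rangle\ge\frac14\hat z(1-\hat\epsilon/\epsilon)-10/(M\hat z)$. Since $c_i(x)\ge x$, the first claim follows for large $M$.

As $k\to0$ we have $\omega(k)\sim\lambda k/a$ and $\hat z\to z$, so $\hat\epsilon\sim2\lambda k/(az)$. Inequality (12) with $k_i=k$ gives $\epsilon^*\le\hat\epsilon$.

For the matching lower bound, fix $z'\in(z,1)$. The function $2x^{-2}\int_0^x\lambda\min(\xi,k/a)\,d\xi$ is nonincreasing. So by (3), the ratio in (2) is at least $(1-o(1))\,2\lambda k/(az')$ for all $x\le z'$. For $x>z'$ the ratio is at least $2\int_z^{z'}h^{(0)}>0$, which does not depend on $k$. Letting $z'\downarrow z$ completes the proof. ∎

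### 3.5 Numerical results

The default parameters of Adu-Boahen et al., with $S(0)\approx N$, give $R=2$, $a=1.5$, $k=0.1$ and $\epsilon=\lambda=0.25$. Any positive uniform quarantine therefore brings the network's control reproduction number below one. Preventing a cascade takes much more (Table 1).

**Table 1.** Rounded values from (2) for $R=2$, $a=1.5$ and $\epsilon=0.25$.

| Stockpile per resident $k$ | Tolerance $\epsilon^*$ | Required coverage $\alpha^*$ | Infected fraction $X+k$ |
|---|---|---|---|
| 0.05 | 0.028 | 0.89 | 0.77 |
| 0.10 | 0.072 | 0.71 | 0.75 |
| 0.15 | 0.140 | 0.44 | 0.74 |
| 0.20 | 0.238 | 0.05 | 0.73 |

Their default traveller budget covers 80% of arrivals. Spent uniformly, it exceeds the required 71% and so suffices on every reciprocal peer network of this intensity.

Reciprocity cannot be dropped. Consider a one-way ring with the same residual intensity, $0.05$. We have $z_k\approx0.597$ and $0.05z_k>H(z_k)=\omega(k)\approx0.0245$. By Lemma 2, which does not use reciprocity, $x_{i-1}\ge z_k$ then forces $x_i>z_k$. A single region that opts out has $x>z$, and so causes all the others to fail.

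## 4 Discussion

We have determined when travel measures preserve isolation resources across a whole network of regions. With reciprocal travel and bilateral quarantine, it is enough that each region keeps its residual travel intensity below its own tolerance. For peer regions, no fixed bilateral plan can guarantee containment with less total quarantine than this rule demands.

Abrupt epidemic transitions caused by limited resources were described by Böttcher et al. (2015) and Scarselli et al. (2021). Chandrasekhar et al. (2021) studied how leakage between jurisdictions undermines regional quarantines. Arino et al. (2026) modelled the origin of imported cases explicitly, with one exporting and one importing region. Our results add that a reproduction number below one can greatly overstate the safety of a network whose control depends on exhaustible stockpiles.

The potential argument for Theorem 1 follows Morris (2000), who bounded the spread of an action on undirected networks. Pęski (2021) obtained an equal-area rule for independent random thresholds. He showed that random obstacles can stop a front on a line but are bypassed in two dimensions. The symmetrization in Proposition 1 is a vector form of his calculation, and the front that is held constant beyond $L$ comes from coding theory (Kudekar et al. 2011; Yedla et al. 2012, 2014).

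Those arguments rely on a network that is translation invariant, exactly or in distribution, which a planner can deliberately prevent. Proposition 2 removes this requirement, using the familiar principle that a bounded function of many independent variables is nearly independent of most of them. Its proof needs only that the responses $g_i$ are nondecreasing, so it also applies to threshold models of contagion with deliberately chosen thresholds and link deletions.

Several limitations remain. The networks in Theorems 2 and 4 are extremely large. They rule out a better guarantee for all networks, but targeting may still be valuable on a particular one. The lower bounds concern eventual outcomes, and an early vaccine could interrupt a cascade. Plans that react to observed outbreaks are not covered, nor is stochastic extinction. Quarantine levels that differ by destination are generally not bilateral, so only Theorem 2(c) bounds them from below. For unrestricted plans on networks with small routes, we have placed the worst-case requirement between $\frac12(1-\epsilon^*/\epsilon)$ and $\frac12(1-1/m)$, where $m$ is the least integer above $\epsilon/\epsilon^*$. We have not determined its exact value in general.
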